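# Max-plus approximation of differences of convex functions at the semiconvex rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-plus methods for stochastic control start from a final reward written as a maximum of concave quadratic forms. We determine how many forms are needed when this reward is not semiconvex, as happens for a call spread. In fixed dimension $d$, every difference of Lipschitz convex functions is approximated within $\epsilon$ on a ball by a maximum of $O(\epsilon^{-d/2})$ concave quadratic forms. This order is optimal, and is the same as for semiconvex functions. It requires varying, anisotropic Hessians: the worst case order is $\epsilon^{-d}$ if the forms share one Hessian, and $\epsilon^{-(d-1)}$, for $d\ge3$, if each Hessian is a multiple of the identity. The proof rests on a new estimate for convex functions: the least determinant of a paraboloid touching a Lipschitz convex function from above is locally integrable to every positive power less than one.

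## I. Introduction

Let a state $\xi_s\in\mathbb R^d$ be driven, up to a horizon $T$, by a switching control $\mu$ with values in a finite set $\mathcal M$ and a control $u$ with values in a subset $\mathcal U$ of a Euclidean space:
$$d\xi_s=f^{\mu_s}(\xi_s,u_s)\,ds+\sigma^{\mu_s}(\xi_s,u_s)\,dW_s .$$
Here $W$ is a $d$-dimensional Brownian motion and the controls are progressively measurable. For running rewards $\ell^m$ and a final reward $\psi$, the value function is
$$v(t,x)=\sup_{\mu,u}\mathbb E\Big[\int_t^T\ell^{\mu_s}(\xi_s,u_s)\,ds+\psi(\xi_T)\ \Big|\ \xi_t=x\Big].\tag{1}$$

In [1], [2], Akian and Fodjo approximate $v(t,\cdot)$ by a maximum of concave quadratic forms. Their algorithm joins the idempotent method of McEneaney, Kaise and Han [3] to the probabilistic scheme of Fahim, Touzi and Warin [4]. It has two features that matter here. Each form carries its own Hessian matrix. Also, the input of the algorithm of [1] is an $\epsilon$-approximation of $\psi$ by at most $\#\mathcal M\times N_{\rm in}$ forms, where $N_{\rm in}$ is the sample size. The number of forms needed for $\psi$ therefore bounds the sample size from below.

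For a semiconvex reward, $O(\epsilon^{-d/2})$ forms suffice on a ball, and semiconvexity is the usual assumption for quadratic max-plus expansions [5]–[8]. However, the reward tested in [1] is a call spread, which has a concave kink, and it is noted there that very large curvatures are then unavoidable. The general bound for Lipschitz functions is only $O(\epsilon^{-d})$. Akian, Chancelier and Tran [9] meet the same obstacle with the opposite sign. They find quadratic forms unsuited to upper approximations of polyhedral convex value functions, because no quadratic form touches such a function from above at a kink.

Here, we ask whether concave kinks really increase the number of forms once the Hessians are free, as they are in [1]. We show that they do not, for all differences of Lipschitz convex functions. This class contains every continuous piecewise affine reward with finitely many pieces. On a ball, the worst case number of forms over this class has the following exact orders, with constants depending on $d$, on the radius and on the Lipschitz constants (Theorems 4 and 10).

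| Hessians of the forms | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| all equal | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-d}$ |
| multiples of the identity | $\epsilon^{-1/2}$ | $\epsilon^{-1}\log(1/\epsilon)$ | $\epsilon^{-(d-1)}$ |
| free | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ | $\epsilon^{-d/2}$ |

The main result is the upper bound in the last row. It also holds on the whole space in the weighted norm used in [1]. For problems with a constant invertible diffusion matrix and bounded Lipschitz coefficients, it holds on balls for $v(t,\cdot)$, uniformly in $t\in[0,T]$. These are approximation results: we do not study the sampling error of the algorithm, and we do not optimize the dependence of the constants on $d$.

## II. The estimates of Dudley and of Gaubert, McEneaney and Qu

We write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ centered at $0$, $B=B_1$ and $\omega=\operatorname{vol}(B)$. The Loewner order is denoted by $\succeq$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$, which may change from line to line. Let $\mathcal Q_d$ be the set of quadratic forms (polynomials of degree two) with negative definite Hessian. For a finite set $Z\subset\mathcal Q_d$, put $q_Z=\max_{q\in Z}q$.

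Suppose that $\psi$ is $1$-Lipschitz and that $\psi+\gamma|\cdot|^2/2$ is convex. By Dudley's theorem [10], the latter function is within $\epsilon\le1$ on $B$ of a maximum of $C((1+\gamma)/\epsilon)^{d/2}$ affine functions. This gives as many forms for $\psi$, all with Hessian $-\gamma I$. When $\psi$ is $C^2$ and $D^2\psi+\gamma I$ is positive definite, Gaubert, McEneaney and Qu [7, Theorem 3.2] showed that the least number of such forms is asymptotically proportional to
$$\epsilon^{-d/2}\int_B\det(D^2\psi+\gamma I)^{1/2}\,dx.\tag{2}$$
Related bounds for Lipschitz and smooth functions appear in [11]. For a difference of convex functions $g_1-g_2$, one may also linearize $g_1$ alone [12], [13]. The resulting pieces are concave but contain $g_2$, so they are not quadratic in general.

Let $\mathrm{DC}(L,R)$ be the set of $L$-Lipschitz functions $\psi:\mathbb R^d\to\mathbb R$ whose restriction to $B_{2R}$ is a difference of two convex $L$-Lipschitz functions. We first reduce the approximation of such functions to a covering problem. Put
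$$\Delta_xg(y)=g(x+y)+g(x-y)-2g(x).$$
If $g$ is convex, then $\Delta_xg$ is convex and even, and for every subgradient $p\in\partial g(x)$,
$$0\le g(x+y)-g(x)-p\cdot y\le\Delta_xg(y).\tag{3}$$
Second differences are unchanged by adding an affine function, so (3) implies
$$\Delta_{x+z}g(y)\le\Delta_xg(z+y)+\Delta_xg(z-y).\tag{4}$$
Recall also that a convex $1$-Lipschitz function on a ball extends to a convex $1$-Lipschitz function on $\mathbb R^d$, by infimal convolution with $|\cdot|$.

We call *$\epsilon$-cover* of a convex function $g$ a finite family of points $x_j\in B$ and symmetric matrices $A_j\succeq I$ such that
$$\Delta_{x_j}g(y)\le\epsilon+y^{\mathsf T}A_jy\quad\text{for all }j\text{ and all }y\in\mathbb R^d,$$
$$\min_j\,(x-x_j)^{\mathsf T}A_j(x-x_j)\le d\epsilon\quad\text{for all }x\in B.$$

**Lemma 1.** *For every $\psi\in\mathrm{DC}(1,1)$, there is a convex $1$-Lipschitz function $g$ on $\mathbb R^d$ with the following property. Each $\epsilon$-cover $(x_j,A_j)$ of $g$ yields forms $q_j\in\mathcal Q_d$, with Hessians $-6A_j$, such that $q_j\le\psi$ on $\mathbb R^d$ and $\psi-\max_jq_j\le6(d+1)\epsilon$ on $B$.*

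*Proof.* Write $\psi=g_1-g_2$ on $B_2$, extend $g_1,g_2$ to $\mathbb R^d$, and take $g=(g_1+g_2)/2$. Choose $p_j\in\partial g_1(x_j)-\partial g_2(x_j)$, so that $|p_j|\le2$. We claim that
$$|\psi(x_j+y)-\psi(x_j)-p_j\cdot y|\le3(\epsilon+y^{\mathsf T}A_jy)\qquad(y\in\mathbb R^d).$$
For $|y|\le1$, the left side is at most $2\Delta_{x_j}g(y)$ by (3). For $|y|\ge1$, it is at most $3|y|\le3y^{\mathsf T}A_jy$. This proves the claim. Hence the form
$$q_j(x_j+y)=\psi(x_j)+p_j\cdot y-3(\epsilon+y^{\mathsf T}A_jy)$$
satisfies $0\le(\psi-q_j)(x_j+y)\le6(\epsilon+y^{\mathsf T}A_jy)$. ∎

Since $\Delta_xg(y)\le2|y|\le\epsilon+|y|^2/\epsilon$, an $\epsilon$-net of $B$ with $A_j=I/\epsilon$ is an $\epsilon$-cover when $\epsilon\le1$. This is the classical bound $C\epsilon^{-d}$ with a common Hessian.

## III. The rolling theorem of McMullen, Schütt and Werner

Large curvatures are only needed on small sets. For convex bodies, this is the rolling theorem of McMullen [14] and Schütt and Werner [15]. We include a proof of the version for functions that we need. In this section, $g$ is convex and $1$-Lipschitz on $\mathbb R^d$. For $\Lambda\ge1$, consider the closed set
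$$G_\Lambda=\{x:\ \Delta_xg(y)\le\Lambda|y|^2\ \text{for all }y\in\mathbb R^d\}.$$

**Lemma 2.** *Every point of $\mathbb R^d$ is within distance $1/\Lambda$ of $G_\Lambda$, and $\operatorname{vol}(B_2\setminus G_\Lambda)\le C/\Lambda$. Moreover, for all $x,y$,*
$$\Delta_xg(y)\le2\Lambda\big(\operatorname{dist}(x,G_\Lambda)^2+|y|^2\big).\tag{5}$$

*Proof.* For $b\in\mathbb R^d$, let $x$ maximize $g-\Lambda|\cdot-b|^2/2$, and put $p=\Lambda(x-b)$. Then
$$g(x+y)\le g(x)+p\cdot y+\Lambda|y|^2/2\qquad(y\in\mathbb R^d).$$
Thus $x\in G_\Lambda$ and $\partial g(x)=\{p\}$, so $|x-b|\le1/\Lambda$. Let $\Gamma$ be the set of all maximizers obtained as $b$ varies. On $\Gamma$, define $\pi(x)=x-Dg(x)/\Lambda$, which recovers $b$.

Let $x,x'\in\Gamma$ have gradients $p,p'$. Compare the above inequality with the supporting plane at $x'$, at $y=(p'-p)/\Lambda$. This gives
$$|p-p'|^2/(2\Lambda)\le g(x)-g(x')-p'\cdot(x-x').$$
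Adding the symmetric inequality, we get $|p-p'|^2\le\Lambda(p-p')\cdot(x-x')$. It follows that $\pi$ is $1$-Lipschitz. As $\pi(\Gamma\cap B_2)\supset B_{2-1/\Lambda}$, we obtain $\operatorname{vol}(G_\Lambda\cap B_2)\ge\operatorname{vol}(B_{2-1/\Lambda})$, which is the volume bound. Finally, (5) follows from (4) applied at a nearest point of $G_\Lambda$. ∎

Let $n_d(\epsilon)$ be $\epsilon^{-1/2}$ if $d=1$, $\epsilon^{-1}\log(2/\epsilon)$ if $d=2$, and $\epsilon^{-(d-1)}$ if $d\ge3$.

**Lemma 3.** *For $0<\epsilon\le1$, the function $g$ has an $\epsilon$-cover of size at most $Cn_d(\epsilon)$ whose matrices are multiples of the identity.*

*Proof.* Put $\Lambda_k=2^k$ and $r_k=(\epsilon/(2\Lambda_k))^{1/2}$, and let $n$ be the least integer with $\Lambda_n\ge2/\epsilon$. Let $X_k$ be the set of $x\in B$ for which $k\ge0$ is the first index with $\operatorname{dist}(x,G_{\Lambda_k})\le r_k$. Since $1/\Lambda_n\le r_n$, the sets $X_0,\dots,X_n$ cover $B$.

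In each $X_k$, choose a maximal set of points at mutual distances greater than $r_k$, and give them the matrix $2\Lambda_kI$. By (5), this is an $\epsilon$-cover. The balls of radius $r_k/2$ around the points chosen in $X_k$ are disjoint, lie in $B_2$, and avoid $G_{\Lambda_{k-1}}$ when $k\ge1$. By Lemma 2, their number is at most $C\Lambda_k^{-1}r_k^{-d}\le C\epsilon^{-d/2}2^{k(d/2-1)}$. Summing over $k\le n$ gives the result. ∎

We shall see in Section VI that this bound cannot be improved with such matrices.

## IV. Combining rolling paraboloids and ellipsoidal coverings

We now let the Hessians be arbitrary. As in [1], put $\chi(x)=1+|x|^2$.

**Theorem 4.** *There is a constant $C$, depending only on $d$, such that the following hold.*

*(i) If $\psi\in\mathrm{DC}(L,R)$ and $0<\epsilon\le LR$, there is $Z\subset\mathcal Q_d$ with*
$$\#Z\le C(LR/\epsilon)^{d/2},\qquad q_Z\le\psi\ \text{on }\mathbb R^d,\qquad\psi-q_Z\le\epsilon\ \text{on }B_R.$$

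*(ii) If $\psi\in\mathrm{DC}(L,R)$ for all $R\ge1$ and $0<\epsilon\le L$, there is $Z\subset\mathcal Q_d$ with*
$$\#Z\le C(L/\epsilon)^{d/2},\qquad0\le\psi-q_Z\le\epsilon\chi\ \text{on }\mathbb R^d.$$

The closest geometric result is due to Abdelkader and Mount [16]. Using Macbeath regions, they approximate a convex body from inside by a union of ellipsoids whose number matches Dudley's bound. Such an ellipsoid only has to fit the body near its center. A quadratic form has to stay below $\psi$ everywhere, so its Hessian is constrained by kinks at all distances, whose directions may change from one scale to the next.

The proof uses a substitute for the determinant in (2) which takes all these scales into account. For $a\ge1$, define
$$\kappa_a(g,x)=\inf\{\det A:\ A\succeq aI,\ \ \Delta_xg(y)\le y^{\mathsf T}Ay\ \text{for all }y\in\mathbb R^d\},$$
with $\inf\emptyset=+\infty$, and put $\kappa=\kappa_1$. A matrix satisfying these constraints will be called admissible. By (3), it defines a paraboloid which lies above $g$ and touches it at $x$. The sets $\{A\succeq aI:\det A\le\lambda\}$ are compact, so $\kappa_a(g,\cdot)$ is lower semicontinuous.

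**Theorem 5.** *Let $g$ be convex and $1$-Lipschitz on $\mathbb R^d$. For all $\lambda\ge e$,*
$$\operatorname{vol}\{x\in B:\ \kappa(g,x)>\lambda\}\le\lambda^{-1}\exp\big(C\sqrt{\log\lambda}\big).$$
*Consequently, for $0<r<1$, the integral $\int_B\kappa(g,x)^r\,dx$ is bounded by a constant depending only on $d$ and $r$.*

The range $r<1$ is optimal. For $g(x)=|x_1|$, the choice $y=2x_1e_1$ shows that an admissible matrix has $A_{11}\ge1/(2|x_1|)$, so that $\kappa(g,x)\ge1/(2|x_1|)$. In the same example, multiples of the identity only allow $r<1/d$, which is the range given by Lemma 2. Theorem 4 needs $r=1/2$.

To prove Theorem 5, we cover the complement of $G_\Lambda$ by ellipsoids, map each of them to the unit ball, and repeat. This kind of affine renormalization is familiar from Caffarelli's work on the Monge–Ampère equation [17], although no bound on $\det D^2g$ is assumed here. We count the ellipsoids by pairing them with polar ellipsoids in the space of gradients. The idea of such a pairing comes from polytope approximation, see [18].

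We use John's theorem [19]: for every convex body $D\subset\mathbb R^d$, there are a point $b$ and an ellipsoid $\mathcal E$ centered at $0$ with $b+\mathcal E\subset D\subset b+d\,\mathcal E$. If $D=-D$, one can take $b=0$ and replace $d$ by $\sqrt d$. We also use a form of Hörmander's covering lemma for slowly varying metrics [20, Section 1.4].

**Lemma 6.** *Let $(\|\cdot\|_x)_{x\in\Omega}$ be norms on $\mathbb R^d$, indexed by $\Omega\subset\mathbb R^d$, with closed unit balls $V_x$. Suppose that, for some $K\ge1$ and all $x\in\Omega$,*
$$\|z-x\|_x\le1/K\ \Longrightarrow\ z\in\Omega\ \text{ and }\ \|\cdot\|_z\le K\|\cdot\|_x.\tag{6}$$
*Put $\eta=1/(6K^2)$. Then $\|\cdot\|_x\le K\|\cdot\|_z$ whenever $z\in x+\eta V_x$. Moreover, every $X\subset\Omega$ contains an at most countable family $(x_j)$ such that the sets $x_j+\eta V_{x_j}$ are disjoint and the sets $x_j+\frac13V_{x_j}$ cover $X$.*

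*Proof.* If $z\in x+\eta V_x$, then $\|x-z\|_z\le K\eta\le1/K$, and (6) applied at $z$ gives the first assertion. Take a maximal family in $X$ with the disjointness property. It is at most countable, since the sets have nonempty interiors. For $x\in X$, there are $j$ and $z\in(x+\eta V_x)\cap(x_j+\eta V_{x_j})$. Then
$$\|x-x_j\|_{x_j}\le K\big(\|x-z\|_z+\|z-x_j\|_z\big)\le2K^2\eta=\tfrac13.\qquad∎$$

The next lemma is one step of the renormalization. It is essential that its constant $C_0$ does not depend on $\Lambda$.

**Lemma 7.** *There is $C_0\ge1$, depending only on $d$, with the following property. Let $g$ be convex and $1$-Lipschitz on $\mathbb R^d$, and let $\Lambda\ge1$. There is an at most countable family of points $x_j$, numbers $\tau_j>0$ and invertible matrices $S_j$ such that, with $s_j=|\det S_j|$:*

*(a) the ellipsoids $E_j=x_j+S_jB$ cover $B\setminus G_\Lambda$;*

*(b) $|y|^2\le\tau_j|S_j^{-1}y|^2$ for all $y$;*

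*(c) there is a convex $1$-Lipschitz function $g_j$ on $\mathbb R^d$ such that $z\mapsto g(x_j+S_jz)-\tau_jg_j(z)$ is affine on $B_2$;*

*(d) $\Delta_xg(y)\le258\,\Lambda\,\tau_j|S_j^{-1}y|^2$ whenever $x\in E_j$ and $|S_j^{-1}y|\ge1$;*

*(e) $\sum_js_j\le C_0/\Lambda$ and $\sum_j\tau_j^d/s_j\le C_0$.*

*Proof.* Put
$$\Omega=\mathbb R^d\setminus G_\Lambda,\qquad\rho(x)=\operatorname{dist}(x,G_\Lambda),\qquad\tau(x)=\rho(x)^2/32,\qquad\phi=g+|\cdot|^2/2.$$
By Lemma 2, $0<\rho\le1$ on $\Omega$.

*Step 1: a norm at each point.* For $x\in\Omega$, consider the approximate subdifferential
$$D_x=\{p:\ \phi(x+y)-\phi(x)-p\cdot y\ge-\tau(x)\ \text{for all }y\}.$$
It is compact and convex. By strong convexity of $\phi$, it contains the ball of radius $\sqrt{2\tau(x)}=\rho(x)/4$ around any point of $\partial\phi(x)$. Let $b_x+\mathcal E_x\subset D_x\subset b_x+d\,\mathcal E_x$ be given by John's theorem, and define
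$$\|y\|_x=\frac{2d}{\tau(x)}\max_{p\in\mathcal E_x}p\cdot y,\qquad P_x=b_x+\tfrac12\mathcal E_x.$$
The unit ball $V_x$ of this norm is $\tau(x)/(2d)$ times the polar ellipsoid of $\mathcal E_x$. Hence
$$\operatorname{vol}(V_x)\operatorname{vol}(P_x)=\omega^2\big(\tau(x)/(4d)\big)^d.\tag{7}$$
Since $D_x-D_x\subset2d\,\mathcal E_x$, we have
$$(p-p')\cdot y\le\tau(x)\|y\|_x\qquad(p,p'\in D_x).\tag{8}$$
Applying this to opposite points of a ball of radius $\rho(x)/4$ in $D_x$, we get
$$|y|\le\rho(x)\|y\|_x/16.\tag{9}$$
If $p\in P_x$, then $p+\frac12\mathcal E_x\subset D_x$, so that
$$\phi(x+y)-\phi(x)-p\cdot y\ge\tau(x)\Big(\frac{\|y\|_x}{4d}-1\Big)\qquad(p\in P_x,\ y\in\mathbb R^d).\tag{10}$$
Finally, we claim that
$$0\le\phi(x+y)-\phi(x)-p_0\cdot y\le\tau(x)\qquad(p_0\in\partial\phi(x),\ y\in V_x).\tag{11}$$
By continuity, it is enough to show that $\|y\|_x\ge1$ whenever the middle term equals $\tau=\tau(x)$. For such a $y$, take $p\in\partial\phi(x+y)$ and put $\alpha=(p-p_0)\cdot y$. The subgradient inequality at $x+y$ reads
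$$\phi(x+y')-\phi(x)-p\cdot y'\ge\tau-\alpha\qquad(y'\in\mathbb R^d).$$
Taking $y'=0$ gives $\alpha\ge\tau$. A convex combination with the subgradient inequality for $p_0$ then shows that $p'=p_0+(\tau/\alpha)(p-p_0)$ belongs to $D_x$. Since $(p'-p_0)\cdot y=\tau$, (8) gives $\|y\|_x\ge1$.

*Step 2: the covering.* Let $\|z-x\|_x\le1/2$. By (9), $z\in\Omega$ and $\tau(x)\le2\tau(z)$. If also $\|y\|_x\le1/2$, then (10) at $z$ and (11) at $x$ give
$$2\tau(z)\Big(\frac{\|y\|_z}{4d}-1\Big)\le\Delta_z\phi(y)\le2\tau(x)\le4\tau(z).$$
So $\|y\|_z\le12d$, and (6) holds with $K=24d$.

Apply Lemma 6 to $X=B\setminus G_\Lambda$. We write $\rho_j,\tau_j,V_j,P_j,\|\cdot\|_j$ for the objects attached to $x_j$. Choose $S_j$ with $S_jB=\frac13V_j$, so that $|S_j^{-1}y|=3\|y\|_j$. Then (a) holds, and (b) follows from (9).

For $p\in\partial g(x_j)$, the convex function
$$z\mapsto\big(g(x_j+S_jz)-g(x_j)-p\cdot S_jz\big)/\tau_j$$
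takes its values in $[0,1]$ on $B_3$, by (11) with $p_0=p+x_j$. It is therefore $1$-Lipschitz on $B_2$. Extending its restriction to $B_2$ gives (c).

If $x\in E_j$, then $\rho(x)\le2\rho_j$ by (9). So (5) gives $\Delta_xg(y)\le2\Lambda(128\tau_j+|y|^2)$. Together with (b), this proves (d).

The sets $x_j+\eta V_j$ are disjoint and, by (9), contained in $B_2\setminus G_\Lambda$. Since $\operatorname{vol}(V_j)=3^d\omega s_j$, Lemma 2 gives the first inequality of (e).

*Step 3: counting in the space of gradients.* By (7), the second inequality of (e) amounts to $\sum_j\operatorname{vol}(P_j)\le C$. For $p\in P_j$ and $|y|=1$, we have $p\cdot y\le\phi(x_j+y)-\phi(x_j)+\tau_j\le3$. Thus all the $P_j$ lie in $B_3$, and it suffices to show that no point belongs to more than $C$ of them.

Let $p\in P_i\cap P_j$. Put $\phi_p(x)=\phi(x)-p\cdot x$, and let $z$ be the minimizer of $\phi_p$. Strong convexity and $p\in D_{x_j}$ give
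$$|x_j-z|^2/2\le\phi_p(x_j)-\phi_p(z)\le\tau_j .$$
So $|x_j-z|\le\rho_j/4$, and likewise $|x_i-z|\le\rho_i/4$. Hence $\frac34\rho_j\le\rho(z)\le\frac54\rho_i$, and $\tau_j\le3\tau_i$. For $y\in V_j$, (8) and (11) now give
$$\phi_p(x_j+y)\le\phi_p(x_j)+2\tau_j\le\phi_p(x_i)+3\tau_j\le\phi_p(x_i)+9\tau_i .$$
By (10) at $x_i$, this means that
$$x_j+V_j\subset x_i+40d\,V_i.$$
Exchanging $i$ and $j$, we also get $\operatorname{vol}(V_j)\ge(40d)^{-d}\operatorname{vol}(V_i)$. Now fix $p$ and $i$. The disjoint sets $x_j+\eta V_j$, for the indices $j$ with $p\in P_j$, all lie in $x_i+40d\,V_i$. So there are at most $(40d)^{2d}\eta^{-d}$ such indices. ∎

*Proof of Theorem 5.* Fix $\Lambda\ge1$ and put $a=258\Lambda$. We show by induction on $k\ge0$ that, for every convex $1$-Lipschitz $g$, there is a Borel set $F\subset B$ with
$$\operatorname{vol}(B\setminus F)\le\omega\,(C_0/\Lambda)^k,\qquad\int_F\kappa_a(g,x)\,dx\le\omega\,a^d(2C_0)^k.\tag{12}$$
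For $k=0$, take $F=\emptyset$. Assume the property for $k$. Apply Lemma 7 to $g$, and let $F_j$ be the set given by the induction hypothesis for $g_j$. Put
$$F=B\cap\Big(G_\Lambda\cup\bigcup_j(x_j+S_jF_j)\Big).$$
By (a), $B\setminus F$ is covered by the sets $x_j+S_j(B\setminus F_j)$. By (e), its volume is at most $\omega(C_0/\Lambda)^{k+1}$.

Let $z\in B$ and $x=x_j+S_jz$, and let $A$ be admissible for $\kappa_a(g_j,z)$. We check that $A'=\tau_jS_j^{-\mathsf T}AS_j^{-1}$ is admissible for $\kappa_a(g,x)$. First, by (b),
$$y^{\mathsf T}A'y\ge a\tau_j|S_j^{-1}y|^2\ge a|y|^2 .$$
If $|S_j^{-1}y|\ge1$, the first of these inequalities and (d) give $\Delta_xg(y)\le y^{\mathsf T}A'y$. If $|S_j^{-1}y|\le1$, then (c) gives
$$\Delta_xg(y)=\tau_j\Delta_zg_j(S_j^{-1}y)\le y^{\mathsf T}A'y .$$
Therefore $\kappa_a(g,x)\le\tau_j^ds_j^{-2}\kappa_a(g_j,z)$. Moreover, $\kappa_a(g,\cdot)\le a^d$ on $G_\Lambda$. Changing variables and using (e), we obtain
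$$\int_F\kappa_a(g,x)\,dx\le\omega a^d+\sum_j\frac{\tau_j^d}{s_j}\int_{F_j}\kappa_a(g_j,z)\,dz\le\omega a^d\big(1+C_0(2C_0)^k\big).$$
This proves (12) for $k+1$.

Since $\kappa\le\kappa_a$, (12) and Markov's inequality give
$$\operatorname{vol}\{x\in B:\kappa(g,x)>\lambda\}\le\omega(C_0/\Lambda)^k+\omega(258\Lambda)^d(2C_0)^k/\lambda .$$
Choose $k=\lceil\sqrt{\log\lambda}\,\rceil$ and $\Lambda=C_0e^k$. The first term is then at most $\omega/\lambda$, and the second at most $e^{Ck}/\lambda$. This proves the tail bound. Integrating it against $r\lambda^{r-1}d\lambda$ gives the last assertion. ∎

*Proof of Theorem 4.* (i) Replacing $\psi$ by $\psi(R\,\cdot)/(LR)$, we may assume $L=R=1$. By Lemma 1, it suffices to construct an $\epsilon$-cover of size $C\epsilon^{-d/2}$, for a convex $1$-Lipschitz $g$ and $0<\epsilon\le1$.

Put again $\phi=g+|\cdot|^2/2$, and define a new family of sets by
$$V_x=\{y:\ \Delta_x\phi(sy)\le\epsilon s^2\ \text{for all }s\ge1\}\qquad(x\in\mathbb R^d).$$
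They are closed, convex and symmetric. Since $|y|^2\le\Delta_x\phi(y)\le2|y|+|y|^2$, we have $B_{\epsilon/3}\subset V_x\subset B_{\sqrt\epsilon}$. So $V_x$ is the unit ball of a norm $\|\cdot\|_x$. From the definition and the convexity of $\Delta_x\phi$,
$$\Delta_x\phi(y)\le\epsilon\max\big(\|y\|_x,\|y\|_x^2\big),\qquad|y|^2\le\epsilon\|y\|_x^2.\tag{13}$$
Let $\|z-x\|_x\le1/4$, $\|y\|_x\le1/4$ and $s\ge1$. Then $\|z-x\pm sy\|_x\le s/2$, so (4) and (13) give
$$\Delta_z\phi(sy)\le2\epsilon\max(s/2,s^2/4)\le\epsilon s^2 .$$
Thus $y\in V_z$, and (6) holds with $K=4$. Let $(x_j)$ be the family given by Lemma 6 for $X=B$.

If $A$ is admissible for $\kappa(g,z)$, then $\Delta_z\phi(y)\le2y^{\mathsf T}Ay$, so $V_z$ contains the ellipsoid $\{y:2y^{\mathsf T}Ay\le\epsilon\}$. For $z\in x_j+\eta V_{x_j}$, Lemma 6 gives $V_z\subset4V_{x_j}$. Hence, for such $z$,
$$\kappa(g,z)^{1/2}\ge c\,\epsilon^{d/2}/\operatorname{vol}(V_{x_j}).$$
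We integrate over the disjoint sets $x_j+\eta V_{x_j}\subset B_2$ and sum over $j$. The number of points $x_j$ is thus at most
$$C\epsilon^{-d/2}\int_{B_2}\kappa(g,z)^{1/2}\,dz\le C\epsilon^{-d/2},$$
where we applied Theorem 5 on finitely many translates of $B$.

By John's theorem, there are symmetric matrices $A_j$ with $\epsilon\|y\|_{x_j}^2\le y^{\mathsf T}A_jy\le d\epsilon\|y\|_{x_j}^2$. By (13), and since the sets $x_j+V_{x_j}$ cover $B$, the family $(x_j,A_j)$ is an $\epsilon$-cover.

(ii) Let $n$ be the least integer with $2^n\ge L/\epsilon$. For $0\le k\le n$, apply (i) with $R=2^k$ and precision $\epsilon4^{k-1}\le L2^k$. The total number of forms is at most
$$C\sum_{k\ge0}\Big(\frac{4L}{2^k\epsilon}\Big)^{d/2}\le C(L/\epsilon)^{d/2}.$$
All of them lie below $\psi$, and their maximum is within $\epsilon\chi$ of $\psi$ on $B_{2^n}$. Add the form
$$q(x)=\psi(0)-\frac\epsilon2|x|^2-\frac{L^2}{2\epsilon}\le\psi(0)-L|x|\le\psi(x).$$
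For $|x|\ge L/\epsilon$, it satisfies $\psi(x)-q(x)\le2\epsilon|x|^2$. Replacing $\epsilon$ by $\epsilon/2$ finishes the proof. ∎

## V. Application to the value function

Consider first a time discretization $v^h(t,\cdot)=T_{t,h}(v^h(t+h,\cdot))$ with $v^h(T,\cdot)=\psi$. Suppose that the operators $T_{t,h}$ act on the measurable functions $\varphi$ with $\varphi/\chi$ bounded, that they are monotone, and that for some $\tilde C\ge0$,
$$T_{t,h}(\varphi+\alpha\chi)\le T_{t,h}(\varphi)+(1+\tilde Ch)\,\alpha\chi\qquad(\alpha\ge0).\tag{14}$$
These properties follow from the assumptions of [1, Theorem 2].

**Corollary 8.** *Under these assumptions, let $\psi$, $\epsilon$ and $Z$ be as in Theorem 4(ii), and let $v^h_Z$ be the solution of the scheme with final condition $q_Z$. Then $0\le v^h-v_Z^h\le e^{\tilde CT}\epsilon\chi$ at all discretization times.*

*Proof.* Start from $q_Z\le\psi\le q_Z+\epsilon\chi$, and apply monotonicity and (14) at each time step. ∎

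So, with the precision measured relative to $\chi$, the size condition on the input of the algorithm of [1] can be met with $N_{\rm in}$ of order $\epsilon^{-d/2}$, whatever the number and position of the kinks.

Since $\mathrm{DC}(L,R)$ is invariant under a change of sign, Theorem 4 also gives upper bounds. For instance, if $v(t,\cdot)$ is $L$-Lipschitz and $v(t,\cdot)+\gamma|\cdot|^2/2$ is convex, with $\gamma\ge0$, then $-v(t,\cdot)\in\mathrm{DC}(L+2\gamma R,R)$. Hence $v(t,\cdot)$ is approximated *from above* on $B_R$ by a minimum of $O(\epsilon^{-d/2})$ convex quadratic forms. For Lipschitz convex functions, the lack of exact contact at kinks observed in [9] thus has no effect on the worst case order of approximation.

We next turn to intermediate times. A nondegenerate noise makes $v(t,\cdot)$ semiconvex, but with a constant which can be of order $(T-t)^{-1/2}$. The bound of Section II then degenerates like $(T-t)^{-d/4}$. The following result removes this factor when the diffusion matrix is not controlled.

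**Theorem 9.** *In (1), let $\mathcal U$ be compact and let all $\sigma^m$ equal the same constant invertible matrix $\sigma$. Let $f^m$ and $\ell^m$ be continuous, bounded, and Lipschitz in $x$ uniformly in $u$. Let $\psi=g_1-g_2$, with $g_1,g_2$ convex and Lipschitz on $\mathbb R^d$. Then, for every $R>0$, there is $L$ such that $v(t,\cdot)\in\mathrm{DC}(L,R)$ for all $t\in[0,T]$. In particular, $v(t,\cdot)$ is within $\epsilon$ on $B_R$ of a maximum of $O(\epsilon^{-d/2})$ forms of $\mathcal Q_d$, uniformly in $t$.*

*Proof.* In this proof, constants may depend on all the data of the problem. Put $w_s=v(T-s,\cdot)$, and
$$\Pi_s\varphi(x)=\mathbb E\,\varphi(x+\sigma W_s),\qquad H_s(x)=\max_{m,u}\{f^m(x,u)\cdot Dw_s(x)+\ell^m(x,u)\}.$$
It is standard that the functions $w_s$ are uniformly Lipschitz, and that for $t<T$, $v$ is a classical solution of its Hamilton–Jacobi–Bellman equation, which is here semilinear and uniformly parabolic (see [21]). Duhamel's formula gives
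$$w_s=\Pi_s\psi+\theta_s,\qquad\theta_s=\int_0^s\Pi_{s-r}H_r\,dr .$$
Fix $y\ne0$ and write $[\varphi]=\|\varphi(\cdot+y)-\varphi\|_\infty/|y|$. Differentiating the Gaussian kernel gives $[D\Pi_s\varphi]\le Cs^{-1/2}[\varphi]$. The function $\beta(s)=[Dw_s]$ is bounded, and $[H_s]\le C(1+\beta(s))$. Hence, with constants independent of $y$,
$$\beta(s)\le Cs^{-1/2}+C\int_0^s(s-r)^{-1/2}\big(1+\beta(r)\big)\,dr .$$
Substituting this inequality once into itself gives $\beta(s)\le Cs^{-1/2}+C\int_0^s\beta(r)\,dr$. By Gronwall's lemma, $\beta(s)\le Cs^{-1/2}$. It follows that
$$[D\theta_s]\le C\int_0^s(s-r)^{-1/2}r^{-1/2}\,dr=C\pi=:\gamma .$$
Since $y$ is arbitrary, $D\theta_s$ is $\gamma$-Lipschitz. Also $\theta_s=w_s-\Pi_s\psi$ is Lipschitz uniformly in $s$. Therefore
$$w_s=\Big(\Pi_sg_1+\theta_s+\frac\gamma2|\cdot|^2\Big)-\Big(\Pi_sg_2+\frac\gamma2|\cdot|^2\Big)$$
is a difference of convex functions whose Lipschitz constants on $B_{2R}$ are bounded independently of $s$. ∎

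We do not know whether this uniformity in time persists when the diffusion matrix is controlled.

## VI. Lower bounds and examples

Let $N_{\rm free}(\psi,\epsilon)$ be the least number of quadratic forms whose maximum is within $\epsilon$ of $\psi$ on $B$. Define $N_{\rm scal}$ in the same way with each Hessian a multiple of the identity, and $N_{\rm com}$ with all Hessians equal to one matrix, which may depend on $\psi$ and $\epsilon$. Here the forms need not be concave or lie below $\psi$. A single concave polyhedral reward shows that our three upper bounds are sharp.

**Theorem 10.** *As $\epsilon\to0$, the suprema of $N_{\rm free}$, $N_{\rm scal}$ and $N_{\rm com}$ over $\mathrm{DC}(1,1)$ are of the exact orders $\epsilon^{-d/2}$, $n_d(\epsilon)$ and $\epsilon^{-d}$ respectively, up to factors depending only on $d$. All three orders are attained by $\psi_0(x)=-d^{-1/2}\sum_i|x_i|$.*

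*Proof.* The upper bounds follow from Theorem 4, from Lemmas 1 and 3, and from the end of Section II. For the lower bounds, we restrict $\psi_0$ to a cube inscribed in $B$ and rescale, which multiplies $\epsilon$ by $d$. So we may work with $\psi(x)=-\sum_i|x_i|$ on $[-1,1]^d$, and with $\epsilon\le1/32$.

Let $q_1,\dots,q_N$, with Hessians $-A_j$, satisfy $|\psi-\max_jq_j|\le\epsilon$ on this cube. The compact sets
$$Y_j=\{x\in Y:\ q_j(x)\ge\psi(x)-\epsilon\}$$
cover $Y=[0,1/4]^d$. For $x\in Y_j$ and $\max_i|y_i|\le1/2$, we have $\Delta_xq_j(y)\le\Delta_x\psi(y)+4\epsilon$, that is,
$$y^{\mathsf T}A_jy\ge2\sum_i(|y_i|-x_i)^+-4\epsilon.\tag{15}$$
On the other hand, $\psi$ is affine on $Y$. For $x,x'\in Y_j$, the second difference of $q_j$ at their midpoint gives $(x-x')^{\mathsf T}A_j(x-x')\le16\epsilon$. Hence, for $\alpha>0$,
$$A_j\succeq\alpha I\ \Longrightarrow\ \operatorname{vol}(Y_j)\le C(\epsilon/\alpha)^{d/2}.\tag{16}$$

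*Free Hessians.* If $Y_j\neq\emptyset$ and $\max_i|y_i|=1/2$, then (15) gives $y^{\mathsf T}A_jy\ge1/4\ge|y|^2/d$. So $A_j\succeq I/d$, and (16) gives $N\ge c\epsilon^{-d/2}$.

*A common Hessian $-A$.* Apply (15) at $x=0$ with $|y|=4\epsilon$. This gives $A\succeq I/(4\epsilon)$, and (16) gives $N\ge c\epsilon^{-d}$.

*Hessians $-\alpha_jI$.* Put $Y'=\{x\in Y:x_1\ge4\epsilon\}$. If $Y_j$ meets $Y'$, let $s$ be the minimum of $x_1$ on $Y_j\cap Y'$. Then (15) with $y=2se_1$ gives $\alpha_j\ge1/(4s)$. By (16),
$$\int_{Y_j\cap Y'}x_1^{-d/2}\,dx\le s^{-d/2}\,C(\epsilon s)^{d/2}=C\epsilon^{d/2}.$$
Summing over $j$, we get
$$N\ge c\,\epsilon^{-d/2}\int_{4\epsilon}^{1/4}s^{-d/2}\,ds\ge c\,n_d(\epsilon).\qquad∎$$

We end with the reward tested in [1], where $d=2$, $K_1<K_2$, and
$$\psi(\xi)=(\xi_1-\xi_2-K_1)^+-(\xi_1-\xi_2-K_2)^+ .$$
The last argument above uses only one flat concave kink, and it is unaffected by rotations, scalings and the addition of an affine function. So, on a ball centered on the line $\xi_1-\xi_2=K_2$, Hessians proportional to the identity require a number of forms of order $\epsilon^{-1}\log(1/\epsilon)$.

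With free Hessians, the construction is explicit. Put $r=\xi_1-\xi_2-K_2$, so that $\psi=\max\big(0,\,K_2-K_1+\min(r,0)\big)$. For $k\ge1$, let
$$q_k=K_2-K_1-\frac{(r-\epsilon k^2)^2}{4\epsilon k^2}.$$
Then
$$K_2-K_1+\min(r,0)-q_k=\frac{(|r|-\epsilon k^2)^2}{4\epsilon k^2}.$$
This quantity is nonnegative, and it is at most $\epsilon$ when $\epsilon(k-1)^2\le|r|\le\epsilon k^2$. So the zero form and $\lceil\sqrt{R/\epsilon}\,\rceil$ forms $q_k$ approximate $\psi$ from below within $\epsilon$ on the strip $|r|\le R$. On the strip used in [1], where $|r|\le105$, this gives the precision $10^{-2}$ with $104$ forms. Subtracting an arbitrarily small multiple of $\chi$ places these forms in $\mathcal Q_2$.
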